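# A Short Proof of Cooper's Theorem on Belief Networks that Contain a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short, self-contained proof of Cooper's result [2] on the probability of a database under a discrete belief-network structure with one hidden variable. The result has two parts. The first (Theorem 2 of [2]) expresses this probability as a weighted sum, in which cases that agree on the Markov blanket of the hidden variable are handled as a group. The second (Theorem 3 of [2]) bounds the time needed to evaluate the sum. We prove both parts, assuming as Cooper does that the cases are independent given the network.

The original argument first solves an integral in closed form and then asks when two solutions are equal. We observe that rearranging the hidden values within a group only reorders the factors being integrated. The sum formula follows with no integration and no algebraic expansion, and it holds for every prior on the parameters.

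For the time bound we use Cooper's uniform prior and count each arithmetic operation as one step. A one-variable derivative replaces the closed form, and the terms of the sum need not be counted exactly. The resulting bound is at least as strong as the original one.

The formula and the grouping method are Cooper's, and the tools we use are classical. Our contribution is a proof with fewer steps and prerequisites. Section 4 credits its sources, and Section 6 compares it with earlier arguments.

## 2. Background on Belief Networks

Let $B_S$ be a directed acyclic graph on variables $x_1,\ldots,x_n$, where $x_i$ takes $r_i$ values and has parents $\pi_i$. The *family* of $x_i$ consists of $x_i$ and $\pi_i$. For each instantiation of $\pi_i$, the network specifies a *local distribution* of $x_i$, which is a list of $r_i$ nonnegative *parameters* that sum to 1. We write $B_P$ for the collection of all parameters. The probability of a fully observed case is the product of $n$ parameters $P(x_i\mid\pi_i)$, each selected by the values of one family [9].

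One of the $n$ variables, called $h$, is hidden and has $r_h\ge2$ values. Its *Markov blanket* $MB(h)$ consists of its parents, its children, and the other parents of its children. Equivalently, $MB(h)$ is the set of other variables that share a family with $h$.

A database $D$ contains cases $C_1,\ldots,C_m$, with $m\ge1$. Each case gives a value to every variable except $h$, and the cases are independent given $(B_S,B_P)$. A *completion* $H=(h_1,\ldots,h_m)$ supplies a value of $h$ for each case. Let $p_{it}$ be the parameter that the completed case $t$ selects for $x_i$. The likelihood of the completed database is

$$L_H=\prod_{t=1}^m P(C_t,h_t\mid B_S,B_P)=\prod_{i=1}^n\prod_{t=1}^m p_{it}. \tag{1}$$

Let $E$ denote integration against the prior distribution of $B_P$ given $B_S$. By the law of total probability,

$$P(D\mid B_S)=\sum_H E[L_H]. \tag{2}$$

This sum has $r_h^m$ terms. The prior is *uniform* if it has constant density on the set of possible $B_P$, which is a product of simplices. This is Assumption 4 of [2].

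## 3. An Example

Take three binary variables with the structure $h\to x_1\to x_2$, and the database in Table 1.

Table 1. A database of three cases.

| Case | $x_1$ | $x_2$ |
|---|---|---|
| 1 | 1 | 1 |
| 2 | 1 | 0 |
| 3 | 0 | 0 |

Here $MB(h)=\{x_1\}$, so cases 1 and 2 form one group and case 3 forms another. Cooper's formula treats $h_1$ and $h_2$ as interchangeable. Exchangeability of whole cases does not explain this, because cases 1 and 2 differ on $x_2$. We return to the example in Section 5.1.

## 4. Previous Results

The results in this section are given for credit and comparison. None of them is assumed in Section 5.

### 4.1 Results for Complete Data

Cooper and Herskovits [3] evaluate $E[L_H]$ under the uniform prior. They rewrite $L_H$ in terms of counts $N_{ijk}$, split the integral over the local distributions, and apply Dirichlet's integral to obtain a product of ratios of factorials. They store the counts in trees, a device that we also use.

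The same quantity can be obtained by predicting the observations one after another, as is done by Heckerman, Geiger, and Chickering [5]. Under a uniform prior the predictions are given by Laplace's rule of succession [6]. Lemma 1 below is this rule, and its proof adapts the classical integration by parts for the beta integral.

### 4.2 Results for Hidden Variables

Cooper [2] derives his formula from the closed form in [3]. His proof, presented as a sketch, relies on the assertion that completions with the same tallies in each group have the same counts $N_{ijk}$. It is the only earlier argument we know for the full statement.

Related methods exist for mixture models. Fearnhead [4] collects completions by their sufficient statistics, using a recursion. Lin, Sturmfels, and Xu [7, Section 3] treat two-component mixtures of independence models by expanding the likelihood with the binomial theorem. Like us, they work with the integrand before integrating it.

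Summing over classes of equally probable assignments is a general principle of lifted inference; see Niepert and Van den Broeck [8]. Finding such classes through symmetries that permute the factors of a model is also standard there [1]. Our proof of Theorem 1 is an elementary instance of that idea. Finally, Inequality 6 below is the arithmetic-geometric mean inequality, which we prove by Pólya's method [10, Chapter 2].

## 5. A Proof by Reordering Factors

We show the argument on the example, then give it in general, and then bound the running time.

### 5.1 Application to the Example

Table 2 lists the nine factors of $L_H$ for $H=(1,0,0)$.

Table 2. The factors $p_{it}$, with one column for each variable.

| Case | $h$ | $x_1$ | $x_2$ |
|---|---|---|---|
| 1 | $P(h=1)$ | $P(x_1=1\mid h=1)$ | $P(x_2=1\mid x_1=1)$ |
| 2 | $P(h=0)$ | $P(x_1=1\mid h=0)$ | $P(x_2=0\mid x_1=1)$ |
| 3 | $P(h=0)$ | $P(x_1=0\mid h=0)$ | $P(x_2=0\mid x_1=0)$ |

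Now exchange $h_1$ and $h_2$. In the columns for $h$ and $x_1$, the top two factors trade places. The column for $x_2$ does not change. Thus the completions $(1,0,0)$ and $(0,1,0)$ have the same likelihood, whatever the parameters may be.

### 5.2 The General Argument

Partition the cases into *groups* according to their values on $MB(h)$. Suppose there are $u$ groups, of sizes $c_1,\ldots,c_u$. The *setting* of a completion is the array $y=(y_{gk})$, where $y_{gk}$ is the number of cases in group $g$ that receive the $k$th value of $h$. Let $f(y)$ be the number of completions with setting $y$, and let $H(y)$ be any one of them.

**Theorem 1** (Theorem 2 of [2], for an arbitrary prior). In the model of Section 2, for every prior distribution on $B_P$,

$$P(D\mid B_S)=\sum_y f(y)\,E[L_{H(y)}], \tag{3}$$

where the sum is over all settings.

**Proof.** Two completions with the same setting differ by a rearrangement of hidden values within groups. Fix $x_i$, and consider the effect of this rearrangement on the list $p_{i1},\ldots,p_{im}$.

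If the family of $x_i$ does not contain $h$, the list is unchanged. If it does contain $h$, its other members lie in $MB(h)$. Then $p_{it}$ is determined by $h_t$ and the group of case $t$, so the list is only reordered.

By Equation 1, the two completions have the same $L_H$. Collecting equal terms in Equation 2 gives Equation 3. □

Equation 3 is Equation 7 of [2], where the sum over $y$ is written $\sum_{G_1}\cdots\sum_{G_u}$, the weight is written $f(G_1,\ldots,G_u)$, and $E$ is written as an integral.

### 5.3 Computational Time Complexity

We evaluate each integral by bringing in one factor at a time.

**Lemma 1** (rule of succession). Assume the uniform prior. Let $M$ be a product of parameters, possibly empty and with repetitions allowed. Let $(\theta_1,\ldots,\theta_d)$ be a local distribution, and suppose $\theta_l$ occurs $a_l$ times in $M$. Then, for each $k$,

$$E[M\theta_k]=\frac{a_k+1}{a_1+\cdots+a_d+d}\,E[M]. \tag{4}$$

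**Proof.** Take $l\ne k$, and condition on all parameters except $\theta_k$ and $\theta_l$. Then $\theta_k=z$ and $\theta_l=s-z$, where $s$ is fixed and $z$ is uniform on $[0,s]$. The product $M\theta_k\theta_l$ is a constant times $z^{a_k+1}(s-z)^{a_l+1}$, which vanishes at both ends of the interval. Its derivative in $z$, namely $(a_k+1)M\theta_l-(a_l+1)M\theta_k$, therefore has mean zero. Averaging over the other parameters gives

$$(a_k+1)\,E[M\theta_l]=(a_l+1)\,E[M\theta_k].$$

This also holds trivially for $l=k$. Sum over all $l$ and use $\sum_l\theta_l=1$. □

For instance, applying Equation 4 down each column of Table 2 gives

$$E[L_{(1,0,0)}]=\left(\tfrac12\cdot\tfrac13\cdot\tfrac24\right)\left(\tfrac12\cdot\tfrac12\cdot\tfrac13\right)\left(\tfrac12\cdot\tfrac13\cdot\tfrac12\right)=\tfrac1{1728}.$$

**Theorem 2.** In the model of Section 2, assume the uniform prior, and suppose every variable, including $h$, has at most $r$ values. With arithmetic operations at unit cost, Equation 3 can be evaluated in time

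$$O\!\left(m\,n^2\,r\,(m/u+1)^{u(r_h-1)}\right). \tag{5}$$

**Proof.** *Listing the settings.* For each group $g$ and each $k<r_h$, let $y_{gk}$ run through $0,\ldots,c_g$. The remaining entry for group $g$ is determined by $\sum_k y_{gk}=c_g$. Discard any candidate array that has a negative entry. This lists every setting once, and it examines $\prod_g(c_g+1)^{r_h-1}$ candidates.

The numbers $c_g+1$ have mean $\mu=m/u+1$. Since $z\le e^{z-1}$ for all real $z$,

$$\prod_{g=1}^u\frac{c_g+1}{\mu}\le\exp\left(\sum_{g=1}^u\frac{c_g+1}{\mu}-u\right)=1. \tag{6}$$

So there are at most $\mu^{u(r_h-1)}$ candidates, and it suffices to process each in $O(mn^2r)$ time.

*Evaluating a term.* The weight $f(y)$ counts the arrangements of the given values within each group, so it equals $\prod_g c_g!/(y_{g1}!\cdots y_{gr_h}!)$. Because $u\le m$, it takes $O(mr)$ time to generate and test a candidate, compute its weight, and write down a completion $H(y)$.

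To find $E[L_{H(y)}]$, start from $E[1]=1$ and apply Lemma 1 once for each of the $mn$ factors in Equation 1. Keep the current exponents for $x_i$ at the leaves of a tree that branches on the values of its parents, creating tree nodes when they are first visited. A path has at most $n$ nodes, each of size $O(r)$. Each factor therefore costs $O(nr)$, and the integral costs $O(mn^2r)$.

The groups are formed once, at the start, by finding $MB(h)$ and inserting the cases into a tree that branches on its variables. This takes $O(n^2+mnr)$ time. □

Since $2\le r_h\le r$, Expression 5 is

$$O\!\left(m\,n^2\,r\,(m/u+r-1)^{u(r-1)}\right),$$

which is Theorem 3 of [2]. In particular, the time is polynomial in $m$ and $n$ when $u$ and $r$ are bounded. The smaller base in Expression 5 reflects only the analysis, since the terms being summed are the same as Cooper's.

## 6. Comparison with Earlier Arguments

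The shortest alternative to Cooper's argument that we know is to extend the expansion in [7] from mixtures to general networks. One would split off the factors that do not involve $h$ and write the rest of each group's likelihood as a power of a sum. One would then apply the multinomial theorem, multiply out over the groups, and identify each resulting term with $f(y)L_{H(y)}$. Table 3 compares the three routes.

Table 3. What each route uses.

| Task | Cooper [2], with [3] | Extension of [7] | This paper |
|---|---|---|---|
| Prove the sum formula | Closed form of the integral, and invariance of the counts $N_{ijk}$ | Factorization, multinomial expansion, and reassembly of terms | Reordering of factors |
| Evaluate a term | Splitting of the integral, and Dirichlet's formula | Splitting of the integral, and Dirichlet's formula | One derivative |
| Bound the number of terms | Exact count by binomial coefficients, an estimate of these, and a maximization lemma stated without proof | A separate argument is needed for Cooper's bound | The range of each entry, and Inequality 6 |

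Two steps of our proof are forced by the statements. Because $H(y)$ is arbitrary, Equation 3 implies that completions with the same setting have equal integrals, and the proof of Theorem 1 reads this directly from the definition of $MB(h)$. Also, for binary $h$ there are exactly $\prod_g(c_g+1)$ settings, so Cooper's bound on their number is precisely Inequality 6. This inequality is the part of his maximization lemma that we retain, and we have proved it in place.

## 7. Extensions and Open Problems

Theorem 1 places no condition on the prior. It therefore covers dependent parameters, tied parameters, and restricted local models such as the noisy-OR. Theorem 2 makes no claim about such priors, whose integrals may be harder to evaluate.

Cooper [2] suggests treating several hidden variables as one. Our proofs accommodate this without altering the graph. Let $h$ be the tuple of hidden variables, let $r_h$ be its number of joint values, and let $MB(h)$ consist of the observed variables that share a family with some hidden variable. Each family then either contains no hidden variable or has all its observed members in $MB(h)$, which is all that the proof of Theorem 1 requires. Theorem 2 also carries over, provided that $r\ge r_h$.

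The exponent $u(r_h-1)$ can still be large. Distinct settings may have the same likelihood, and the methods of [4, 7] gain efficiency for mixtures by merging such terms. We have not addressed how small the exponent can be made for a given network structure.
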